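\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\def\Cox{\hfill $\square$}
\def\ee{\varepsilon}
\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}
\def\F{{\mathcal{F}}}
\def\G{{\mathcal{G}}}
\def\D{{\mathcal{D}}}
\def\K{{\mathcal{K}}}
\def\PP{{\mathcal{P}}}
\def\one{{\bf 1}}

\begin{document}

\begin{center}
{\large \bf Network formation by reinforcement learning:\\
the inverse square threshold for clique formation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT:}
Pemantle and Skyrms showed that in their model Three's Company, exponential
discounting of the past always breaks the population into cliques of sizes
3, 4 and 5. We give an interaction of age $t$ the weight $f(xt)$, where $f$
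is any positive nonincreasing forgetting curve and $x$ is a rate, and
consider populations of at least six. If $f(s)=o(s^{-2})$, their conclusion
holds in full for every $x$. If $f$ is integrable and $\liminf s^2f(s)>0$,
it fails for small $x$: cliques of all sizes from three upward can form,
and with probability tending to one as $x\to0$ the population never splits.
If $f$ is not integrable, the population almost surely never splits. For
power laws of exponent less than one, including the undiscounted model,
the network converges to the uniform one.

\section{Introduction}

Every day, each person in a small population invites two others to join
her. She favors those with whom she has spent time before, and recent
meetings count for more than old ones. This is the game Three's Company of
Pemantle and Skyrms~\cite{PS04a}. Their main theorem concerns memories
that fade exponentially. However slow the rate, the population ends up
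divided into isolated cliques of three, four or five people, and any such
division may be the outcome. We ask how much forgetting this conclusion
requires.

We have three aims. The first is to extend the theorem to all forgetting
curves that decay faster than the inverse square of the elapsed time,
including some for which the mean age of a memory is infinite. The second
is to show that this is the correct boundary. For summable curves with at
least an inverse square tail, and a small enough rate of forgetting, we
again find all the possible final divisions. There is then no upper limit
on clique size, and the most likely outcome is a single clique containing
everyone. The third is to treat memories that are not summable, for which
no division occurs. For power laws of exponent less than one we prove
that, in the limit, everyone chooses partners uniformly.

\section{Reinforcement learning and the form of forgetting}

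In the learning model of Roth and Erev~\cite{RE95}, an action is chosen
with probability proportional to the rewards it has earned, and old rewards
may be discounted by a constant factor per step. Skyrms and
Pemantle~\cite{SP00} applied this to the choice of social partners; see
Kious and Tarr\`es~\cite{KT16} for a later model with pairwise
interactions. Three's Company was introduced in~\cite{PS04a}. The companion
paper~\cite{PS04b} shows that the uniform network is a local attractor for
the mean motion, and deduces that with probability bounded below the
cliques take a time exponential in the reciprocal of the discount rate to
appear. Both papers assume exponential discounting.

That assumption makes the propensities a Markov chain. Experiments on
memory, however, are often better described by power laws, as Wixted and
Ebbesen~\cite{WE91} found for both people and pigeons. Power law memory has
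accordingly been put into several learning models. Lubashevsky and
Kanemoto~\cite{LK10} study mean field equations for interacting learners.
Moran et al.~\cite{MFLBB20} study self-trapping of a single agent, and find
a transition at exponent one. Mori, Hisakado and Nakayama~\cite{MHN21}
compute correlations in a P\'olya urn with a memory kernel. We know of no
earlier result on the limiting cliques of Three's Company under any curve
but the exponential.

\section{Mathematical background}

The exponent two is familiar from one-dimensional long range percolation,
where it separates the models that can percolate from those that
cannot~\cite{NS86,AN86}. The oriented version, treated by Marchetti,
Sidoravicius and Vares~\cite{MSV10}, is the closest to our problem: the
sites are the times at which two parts of the population meet, and a bond
means that one meeting brings about a later one. Lemma~\ref{lem:run} is a
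survival statement of the type proved in these papers, in a form suited to
adapted processes. On the other side of the threshold we use the method of
repeated attempts at coupling, due to Berbee~\cite{Ber87} and developed
in~\cite{BFG99}.

The analogy leaves the main point open. A long memory preserves contact
only if rare contacts tend to multiply, and they must do so whatever the
two parts are doing internally. Lemma~\ref{lem:cut} proves this. A related
inequality, Lemma~\ref{lem:global}, shows that the product of the edge
weights is a global Lyapunov function for the mean motion.

Two standard facts will be used. The first is a form of the conditional
Borel--Cantelli lemma~\cite{Fre73}. For a uniformly bounded, nonnegative,
adapted sequence, the sum of the terms and the sum of their conditional
means almost surely converge or diverge together, and when they diverge the
ratio of the partial sums tends to one. The second is that the geometric
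mean, and the function $(\sum_e y_e^q)^{1/q}$ for $0<q<1$, are monotone,
concave and homogeneous of degree one on the nonnegative orthant, and hence
superadditive.

\section{Three's Company with a general forgetting curve}

\subsection{Specification of the model}

There are $N$ agents. An {\em edge} is a set of two agents and a {\em trio}
is a set of three. A {\em forgetting curve} is a nonincreasing function
$f:[0,\infty)\to(0,1]$ with $f(0)=1$. Given a rate $x>0$, put $a_u=f(xu)$.

At each time $t\ge0$, agent $i$ forms a trio $U(i,t)$ containing herself.
Let $\xi(e,t)$ be the number of $i$ with $e\subset U(i,t)$, and call $e$
{\em used} at time $t$ if this is positive. The initial weights are
supplied by the convention $\xi(e,-1)=1$. Let $\F_t$ be generated by the
choices before time $t$. Given $\F_t$, the choices at time $t$ are
independent, and are governed by
\begin{align}
W(e,t)&=\sum_{s=-1}^{t-1}a_{t-1-s}\,\xi(e,s), \label{eq:weights}\\
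\P\big(U(i,t)=\{i,j,k\}\mid\F_t\big)&=
\frac{W(ij,t)\,W(ik,t)}{\sum_{\{l,m\}\not\ni i}W(il,t)\,W(im,t)}.
\label{eq:rule}
\end{align}
The curve $f(s)=e^{-s}$ gives the model of~\cite{PS04a} with discount
factor $e^{-x}$, and $f\equiv1$ gives the undiscounted model.

Rule~\eqref{eq:rule} is the one described in words in~\cite{PS04a,PS04b}
and used in the calculations there. The displayed formula in those papers
contains a third factor, $W(jk,t)$. This makes a difference, which we
settle in Section~\ref{ss:discussion}.

The {\em limit partition} is the partition of the population into the
components of the graph of edges used infinitely often. From some time on,
every trio lies within one of its blocks. In particular, each block has at
least three members.

\subsection{Analysis of the model}

The following three theorems are proved in the appendix. The first contains
Theorem~4.1 of~\cite{PS04a} as the case $f(s)=e^{-s}$.

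\begin{thm}\label{th:fast}
For each $N\ge6$ there is an $\eta_N>0$ with the following property.
Suppose that
$$\limsup_{s\to\infty}s^2f(s)\le\eta_Nx^2,$$
as is the case for every $x>0$ when $f(s)=o(s^{-2})$. Then almost surely
all blocks of the limit partition have size $3$, $4$ or $5$, and an agent
in a block of size $m$ chooses each pair of its other members with limiting
frequency $1/\binom{m-1}{2}$. Each partition with these block sizes is the
limit partition with positive probability.
\end{thm}

An inverse square tail is enough to change the answer.

\begin{thm}\label{th:slow}
Let $N\ge6$, and suppose that $\int_0^\infty f<\infty$ and
$\liminf_{s\to\infty}s^2f(s)>0$. There is an $x_0=x_0(N,f)>0$ such that the
following hold for $x<x_0$.
\begin{enumerate}
\item Almost surely, every agent chooses each pair of other members of her
block with positive lower frequency.
\item Each partition whose blocks all have size at least $3$ is the limit
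partition with positive probability.
\end{enumerate}
Moreover, the probability that the limit partition has just one block tends
to $1$ as $x\to0$.
\end{thm}

\begin{thm}\label{th:none}
Let $N\ge6$ and $x>0$. If $\int_0^\infty f=\infty$, then almost surely
every agent invites every other infinitely often. If $f$ is regularly
varying at infinity with index $-\alpha$, where $0\le\alpha<1$, then almost
surely
$$\frac{W(e,t)}{a_0+\dots+a_t}\longrightarrow\frac{6}{N-1}
\quad\mbox{for every edge } e,$$
so all the probabilities~\eqref{eq:rule} converge to $1/\binom{N-1}{2}$.
\end{thm}

Together the theorems give a criterion.

\begin{cor}\label{cor:iff}
Let $N\ge6$, and suppose that $\beta=\lim_{s\to\infty}s^2f(s)$ exists in
$[0,\infty]$. The population almost surely divides into cliques of sizes
$3$, $4$ and $5$ for every rate $x>0$ if and only if $\beta=0$. If
$0<\beta<\infty$, it does so for all large $x$ and fails to do so for all
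small $x$. \Cox
\end{cor}

For the power laws $f(s)=(1+s)^{-\alpha}$ the results are as follows.
\begin{center}
\begin{tabular}{l|l|l}
exponent & rate & long run behavior\\ \hline
$\alpha>2$ & any $x$ & cliques of sizes 3, 4, 5\\
$\alpha=2$ & large $x$ & cliques of sizes 3, 4, 5\\
$1<\alpha\le2$ & small $x$ & cliques of any sizes $\ge3$, most likely just one\\
$\alpha=1$ & any $x$ & no division\\
$0\le\alpha<1$ & any $x$ & convergence to the uniform network
\end{tabular}
\end{center}

\subsection{Further discussion}\label{ss:discussion}

Consider the {\em three factor rule}, under which $i$ chooses $\{i,j,k\}$
with probability proportional to $W(ij,t)W(ik,t)W(jk,t)$. An agent is now
unlikely to introduce two of her friends who are strangers, so the limiting
components need not be cliques. Call a graph on the population a
{\em minimal cover} if each vertex lies in a triangle, and deleting any
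edge destroys this property.

\begin{prop}\label{pr:three}
Under the three factor rule, with $f(s)=o(s^{-2})$ and any $x>0$, the graph
of edges used at time $t$ is almost surely equal to one and the same
minimal cover for all large $t$. Each minimal cover occurs with positive
probability.
\end{prop}

The union of the triangles $\{1,2,i\}$, $3\le i\le N$, is a connected
minimal cover. Hence the clique theorem of~\cite{PS04a} must be read with
rule~\eqref{eq:rule}, and Proposition~\ref{pr:three} is its replacement for
the rule displayed there.

\section{Conclusion}

With exponential discounting, a large well connected group is a medium run
phenomenon, however long it lasts. With an inverse square tail or a heavier
one, and a small rate of forgetting, it can be permanent. The long run
prediction of the model therefore depends on the tail of the forgetting
curve.

Some questions remain. Theorem~\ref{th:slow} covers only small $x$, and it
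does not assert that the frequencies converge. We have not proved
convergence to the uniform network for $\alpha=1$. Curves for which
$s^2f(s)$ has lower limit zero and positive upper limit are only partly
covered.

\section{Appendix: proofs of the theorems}

\subsection{Preliminary estimates}

We allow any $N\ge3$ unless stated otherwise. Write $A_t=a_0+\dots+a_t$ and
$A=\lim A_t$, so that $A<\infty$ exactly when $f$ is integrable. Let
$w(t)=W(\cdot,t)/A_t$. For a nonnegative vector $w$ on the edges, with the
convention $w_{ii}=0$, put
$$d_i=\sum_jw_{ij},\qquad
E_i=\sum_{j<k}w_{ij}w_{ik}=\frac12\sum_jw_{ij}(d_i-w_{ij}).$$
Every vector $\xi(\cdot,s)$, and therefore every $w(t)$, lies in the compact
convex set
$$\D=\{w\ge0:\ 2\le d_i\le2N \mbox{ and } w_{ij}\le d_i/2
\mbox{ for all } i,j\}.$$
On $\D$ we have $d_i^2/4\le E_i\le d_i^2/2$. Agent $i$ invites $j$ with
probability $w_{ij}(d_i-w_{ij})/E_i$, so
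\begin{equation}\label{eq:invite}
\frac{w_{ij}(t)}{2N}\le\P(j\in U(i,t)\mid\F_t)\le2w_{ij}(t).
\end{equation}
The conditional mean of $\xi(\cdot,t)$ is $\Phi(w(t))$, where
\begin{equation}\label{eq:Phi}
\Phi_{ij}(w)=\sum_{k\ne i,j}\left(\frac{w_{ij}w_{ik}}{E_i}
+\frac{w_{ij}w_{jk}}{E_j}+\frac{w_{ik}w_{jk}}{E_k}\right).
\end{equation}

Let $\one_S$ be the indicator of the three edges of a trio $S$. Let
$\K\subset\D$ be the compact convex set of vectors
\begin{equation}\label{eq:K}
w=\sum_{r=1}^N\sum_{S\ni r}\pi_r(S)\one_S,
\end{equation}
where each $\pi_r$ is a probability on the trios containing $r$. The vector
$w(t)$ is a convex combination of a point of $\K$ and the vector of ones,
the latter having coefficient $a_t/A_t\le1/(t+1)$. So $w(t)$ approaches
$\K$ at a speed depending only on $N$.

\begin{lem}\label{lem:steer}
Suppose $A<\infty$.
\begin{enumerate}
\item Given $B,n\ge1$, there is a $c=c(B,n,N,f,x)>0$ as follows. Let $T$ be
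a stopping time. Suppose given, $\F_T$-measurably, some disjoint sets of
agents, each connected by its own edges used during $[T-B,T-1]$, and for
each agent in these sets a list of $n$ trios that contain her and lie in
her set. With conditional probability at least $c$, these agents all follow
their lists at times $T+N^2,\dots,T+N^2+n-1$. This remains true if each
choice is conditioned to lie in the agent's set.
\item Let $\PP$ be a partition into sets of size at least $3$, and let
$\mathbb Q$ be the law under which its blocks play separate, independent
games. Then $\P\ge c\,\mathbb Q$ for some $c>0$.
\end{enumerate}
\end{lem}

\noindent{\sc Proof:} If $li$ and $lj$ were both used in the last $u$
steps, then $l$ chooses $\{l,i,j\}$ with probability at least
$a_u^2/(2N^2A^2)$.

For part 1, call an edge fresh if it has been used since time $T-B$. If one
of the sets contains an edge that is not fresh, then by connectedness it
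contains $i,l,j$ with $li,lj$ fresh and $ij$ not. Require $l$ to choose
$\{l,i,j\}$ at the next step. Within $N^2$ steps all edges inside the sets
are fresh, and we may then require the listed choices. There are at most
$N^2+Nn$ requirements, and the bound above applies to each with
$u=B+N^2+n$.

For part 2, take a finite history in which all trios respect $\PP$. The
ratio of its probabilities under $\P$ and $\mathbb Q$ is the product, over
$i$ and $t$, of the conditional probability that $U(i,t)$ respects $\PP$.
These factors are bounded away from zero, since for $t\ge1$ an agent can
repeat her previous choice. By~\eqref{eq:invite} they are also at least
$1-2Na_t$. As $\sum a_t<\infty$, the product is bounded below uniformly in
the history. \Cox

\subsection{Fast forgetting}

In this subsection $c$ and $C$ are positive constants that may depend on
$N$, $f$ and $x$. Put $F(n)=A^{-1}\sum_{u\ge n}a_u$. The proof uses a
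constant $C_N\ge4N^3$ depending only on $N$, and we take $\eta_N=1/(4C_N)$.
Under the hypothesis of Theorem~\ref{th:fast} we have $1\le A<\infty$ and
$\limsup nF(n)\le\eta_N$. Hence there is an $n_0\ge1$ with
$C_NF(n)\le1/(2n+2)$ for $n\ge n_0$. Since $1-1/(2k+2)\ge\sqrt{k/(k+1)}$,
\begin{equation}\label{eq:sqrt}
\prod_{k=n}^{m-1}\big(1-C_NF(k)\big)\ge\sqrt{n/m}\qquad(n_0\le n\le m).
\end{equation}

\noindent{\sc Proof of Theorem}~\ref{th:fast}:
{\em Sizes of the blocks.} We make a sequence of attempts to trap the
process, the first at time $T_1=\max(n_0,N^2)$. An attempt at time $T$ goes
as follows. The components of the graph of edges used at time $T-1$ have
size at least three. Subdivide them, by a fixed rule, into a partition
$\PP$ with blocks of sizes 3, 4 and 5. Put $T'=T+N^2$, and let $D$ be the
least $n\ge0$ such that some trio at time $T'+n$ fails to respect $\PP$.
The attempt succeeds if $D=\infty$. Otherwise the next attempt is made at
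time $T'+D+1$.

By Lemma~\ref{lem:steer}, $\P(D\ge n_0\mid\F_T)\ge c$. On $\{D\ge n\}$, an
edge joining different blocks has weight at most $NA(F(n)-F(n+T'+1))$ at
time $T'+n$. For $n\ge n_0$ we have $A_{T'+n}\ge A/2$,
so~\eqref{eq:invite} gives
\begin{equation}\label{eq:hazard}
\P(D=n\mid\F_{T'+n})\le C_N\big(F(n)-F(n+T'+1)\big)
\quad\mbox{on }\{D\ge n\}.
\end{equation}
These bounds are at most $1/2$, and their sum over $n\ge T$ is at most
$C_N(T'+1)F(T)\le1$. Writing $p=\P(D=\infty\mid\F_T)$ and
using~\eqref{eq:sqrt}, we obtain
$$p\ge e^{-2}\,\P(D\ge T\mid\F_T)\ge e^{-2}\sqrt{n/T}\;\P(D\ge n\mid\F_T)
\qquad(n_0\le n\le T).$$
In particular $p\ge c/\sqrt T$, and therefore
$\P(D\ge n\mid\F_T)\le Cp\sqrt{T/n}$ for all $1\le n\le T$. Summing over
$n$ gives
\begin{equation}\label{eq:length}
\E\left(\min\Big\{\frac{N^2+D+1}{T},1\Big\}\;\Big|\;\F_T\right)\le Cp.
\end{equation}
Let $T_k$ be the time of the $k$th attempt, with $T_{k+1}=\infty$ if that
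attempt succeeds. At most one attempt succeeds. So~\eqref{eq:length} shows
that the sum of $\min\{T_{k+1}/T_k-1,1\}$ over all attempts made has
expectation at most $C$. If every attempt failed, the $T_k$ would be finite
and tend to infinity, and this sum would diverge. Hence almost surely some
attempt succeeds. A set of at most five agents cannot contain two blocks of
the limit partition, so the partition of that attempt is the limit
partition. For the same reason, part 2 of Lemma~\ref{lem:steer} gives the
last sentence of the theorem.

{\em Frequencies.} Fix a time $T$ and a set $H$ of $m\in\{3,4,5\}$ agents.
In the {\em confined process}, from time $T$ on only the members of $H$
act, and each choice is conditioned to lie in $H$. This can be coupled to
agree on $H$ with the original process until some trio meets both $H$ and
its complement. There are countably many pairs $(T,H)$, so it suffices to
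find the frequencies in the confined process.

Take two copies of it, with arbitrary histories before a time $t\ge T$.
Suppose that they have subsequently made identical choices for the last
$n\ge n_0$ steps. Their weights in $H$ are at most $NA$ and differ by at
most $NAF(n)$. The denominators of their choice probabilities are at least
$A_{n-1}^2\ge A^2/4$, from the contribution of these $n$ steps alone. So,
for a suitable $C_N$, the laws of their next joint choices are within
$C_NF(n)$ in total variation.

Couple the copies in rounds. A round begins with $1+N^2+n_0$ independent
steps. In each copy the edges used at the first step connect $H$, because
any two trios in $H$ intersect. By Lemma~\ref{lem:steer}, the copies agree
during the last $n_0$ of these steps with probability at least $c$. If they
do not, the round ends. If they do, use maximal coupling until the first
disagreement, which ends the round. By~\eqref{eq:sqrt}, each round lasts at
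least $n$ steps with conditional probability at least $c/\sqrt n$. Each
contains at most $N^2+n_0+2$ times of disagreement. Thus the expected
number of times of disagreement in $[t,t+n)$ is at most $C\sqrt n$.

Let $S,S'\subset H$ be trios containing $i$. Obtain the second history from
the first by a permutation of $H$ that fixes $i$ and takes $S$ to $S'$. The
coupling shows that, given any history before $t$, the conditional mean of
$$\sum_{s=t}^{t+n-1}\big(\one_{\{U(i,s)=S\}}-\one_{\{U(i,s)=S'\}}\big)$$
is at most $C\sqrt n$ in absolute value. Apply the strong law for bounded
martingale differences to consecutive intervals of length $n$. The
empirical frequencies of $S$ and $S'$ then differ asymptotically by at most
$C/\sqrt n$. Since $n$ is arbitrary and the $\binom{m-1}{2}$ frequencies
sum to one, the proof is complete. \Cox

\medskip
\noindent{\sc Proof of Proposition}~\ref{pr:three}:
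For $t\ge1$, $w(t)$ is at least half of a vector of the form~\eqref{eq:K}.
So each agent lies in a trio all of whose edges have $w_e(t)\ge1/(2N^2)$.
Under the three factor rule, the probability that an edge $e$ is used is
therefore at most $w_e(t)$ times a constant depending on $N$.

For an attempt at time $T$, pick a minimal cover $\Gamma$ inside the graph
of edges used at time $T-1$. Put $T'=T$, and let $D$ be the least $n$ such
that an edge outside $\Gamma$ is used at time $T+n$. For $n_0$ steps the
edges of $\Gamma$ have weight at least $a_{n_0}$, so
$\P(D\ge n_0\mid\F_T)\ge c$. The bound~\eqref{eq:hazard} holds with a
larger $C_N$, which is harmless since $nF(n)\to0$. As before, some attempt
succeeds. The edges used at any later time form a subgraph of $\Gamma$ with
every vertex in a triangle, and by minimality this is $\Gamma$.

Finally, fix a minimal cover. As long as no other edge has been used, the
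chance of using one at time $t$ is $O(a_t)$. It is also bounded away from
one, since the agents can repeat their previous choices. Hence with
positive probability no other edge is ever used. \Cox

\subsection{Slow forgetting}

For a nonempty proper subset $V$ of the population, let $\partial V$ be the
set of edges with exactly one end in $V$. Say that $V$ is {\em crossed}
when one of these is used. We measure the contact between $V$ and its
complement by
$$\psi(y)=\Big(\sum_{e\in\partial V}y_e^q\Big)^{1/q},$$
with $q\in(0,1)$ to be chosen. Note that
$\sum_{\partial V}y_e\le\psi(y)\le N^{2/q}\sum_{\partial V}y_e$. The first
lemma says that weak contact always grows in the mean.

\begin{lem}\label{lem:cut}
There are $q,\delta\in(0,1)$, $R>1$ and $t_0$, depending only on $N$, such
that for every $V$, every history and every $t\ge t_0$,
$$\psi\big(\Phi(w(t))\big)\ge R\min\{\psi(w(t)),\delta\}.$$
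\end{lem}

\noindent{\sc Proof:} For $w\in\D$ and a nonnegative vector $X$ on
$\partial V$, define $L_wX=P+P'$, where for $l\in V$ and $j\notin V$,
$$P_{lj}=2\sum_{i\in V}w_{il}\Big(\frac{X_{lj}}{d_l^2}+\frac{X_{ij}}{d_i^2}\Big),
\qquad
P'_{lj}=2\sum_{k\notin V}w_{jk}\Big(\frac{X_{lj}}{d_j^2}+\frac{X_{lk}}{d_k^2}\Big).$$
When $X$ is the restriction of $w$ to $\partial V$, equation~\eqref{eq:Phi}
and the bound $E_i\le d_i^2/2$ give $\Phi(w)\ge L_wX$ on $\partial V$. Let
$\K_V$ be the set of $w\in\K$ that vanish on $\partial V$. We claim that,
for a suitable $q$,
\begin{equation}\label{eq:strict}
\psi(L_wX)>\psi(X)\qquad(w\in\K_V,\ X\ne0).
\end{equation}

Put $\eta=1/(6N^3)$ and $\lambda=\eta/(2N^2)$. Choose $q$ so small that
$\lambda^q(1+\eta/N^3)>1$. Normalize so that $\max X_e=1$, and write
$y_e=X_e^q$ and $Y=\sum y_e$. Then $1\le Y\le N^2$.

{\em Case 1:} $w_{il}(y_{ij}-y_{lj})\ge\eta$ for some $i,l$ on one side of
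the cut and $j$ on the other. Then $w_{il}\ge\eta$ and
$y_{ij}-y_{lj}\ge\eta/N$. The first of these gives
$(L_wX)_{lj}\ge\lambda X_{ij}$. Since $w$ vanishes on $\partial V$, we also
have $(L_wX)_e\ge X_e/N\ge\lambda X_e$ for every $e$. Hence
$$\sum_e(L_wX)_e^q\ge\lambda^q(Y+\eta/N)>Y.$$

{\em Case 2:} $w_{il}|y_{ij}-y_{lj}|<\eta$ for all such $i,l,j$. In sums of
ratios below, omit the terms with $X_e=0$. Fix $j\notin V$ and put
$z_i=X_{ij}/d_i^2$ for $i\in V$. Since $d_l=\sum_{i\in V}w_{il}$ for
$l\in V$, the Cauchy--Schwarz inequality gives
$$\frac{X_{lj}}{P_{lj}}=\frac{d_l^2z_l}{2\sum_iw_{il}(z_l+z_i)}
\le\frac12\sum_{i\in V}w_{il}\frac{z_l}{z_l+z_i}.$$
Multiply by $y_{lj}$, sum over $l$, and pair the terms $(i,l)$ and $(l,i)$:
$$\sum_{l\in V}y_{lj}\frac{X_{lj}}{P_{lj}}
\le\frac12\sum_{\{i,l\}\subset V}w_{il}\max(y_{ij},y_{lj}).$$
Now insert~\eqref{eq:K}. Each trio $S$ with $\pi_r(S)>0$ lies on the same
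side as $r$. For $r\in V$, the maximum on each of its three edges is at
most $y_{rj}+\sum_{i\in S}|y_{ij}-y_{rj}|$. Also
$\sum_{S\ni i}\pi_r(S)\le w_{ri}$ for $i\ne r$. So the right side is at
most
$$\frac32\sum_{r\in V}y_{rj}+\frac32\sum_{r,i\in V}w_{ri}|y_{ij}-y_{rj}|
\le\frac32\sum_{r\in V}y_{rj}+\frac32N^2\eta.$$
Summing over $j$ gives $\sum y_eX_e/P_e\le\frac32Y+\frac14$. The same holds
for $P'$. Since $1/(P_e+P'_e)\le\frac14(1/P_e+1/P'_e)$,
$$\sum_ey_e\frac{X_e}{(L_wX)_e}\le\frac34Y+\frac18\le\frac78Y.$$
Jensen's inequality for the function $u^{-q}$, with weights $y_e/Y$, now
gives $\sum(L_wX)_e^q\ge(8/7)^qY$. This proves~\eqref{eq:strict}.

The function $w\mapsto\min_{\psi(X)=1}\psi(L_wX)$ is continuous on $\D$, so
it exceeds some $R>1$ on a neighborhood of $\K_V$. By compactness there are
$\delta_0\in(0,1)$ and $t_0$ such that $t\ge t_0$ and
$\psi(w(t))\le\delta_0$ put $w(t)$ in this neighborhood. (If $\K_V$ is
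empty, they can be chosen to make the two conditions incompatible.) When
instead $\psi(w(t))>\delta_0$, the bound~\eqref{eq:invite} gives
$\psi(\Phi(w(t)))\ge\delta_0/(2N)$. Take $\delta=\delta_0/(2NR)$. There are
finitely many $V$, so common constants exist. \Cox

\medskip
Assume now the hypotheses of Theorem~\ref{th:slow}, and let $x$ be small.
Until the end of Lemma~\ref{lem:growth}, constants may depend on $N$ and
$f$ but not on $x$. Put $r=R^{1/3}$ and $I=\int_0^\infty f$, so that
$xA\to I$ as $x\to0$. Fix $\gamma>0$ and an integer $M$ with
\begin{equation}\label{eq:riemann}
\gamma\sum_{m=1}^Mf((m+1)\gamma)>I/r.
\end{equation}
Divide time into {\em cells} of $b=\lfloor\gamma/x\rfloor$ steps. Group the
cells into {\em epochs} of $M$ cells, and the epochs into {\em periods} of
$3J$ epochs, where $J=\lceil\log_rb\rceil+1$. A period has $B=3JMb$ steps.

Fix $V$. Let $Y_n$ be the sum of the vectors $\xi(\cdot,t)$ over the $n$th
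cell. The {\em level} of an epoch is the least value of $\psi(Y_n)$ among
its cells. A period is {\em good} for $V$ if its last $J$ epochs all have
level at least $\delta b$. Let $g_n$ be the indicator that the period
$[nB,(n+1)B)$ is good, and let $\G_n=\F_{(n+1)B}$.

\begin{lem}\label{lem:growth}
There are $\rho,c>0$, and a function $\ee(x)$ tending to $0$ as $x\to0$,
such that the following hold for small $x$.
\begin{enumerate}
\item $\P(g_0=0)\le\ee(x)$, and $\P(g_{n+1}=0\mid\G_n)\le\ee(x)$ on
$\{g_n=1\}$.
\item If $V$ is crossed at time $t$, then given $\F_{t+1}$ the next period
is good with probability at least $\rho$.
\item $\displaystyle\P(g_{n+1}=1\mid\G_n)\ge
\min\Big\{\frac\rho2,\ \frac cx\sum_{m=1}^{n+1}\frac{g_{n+1-m}}{m^2}\Big\}$.
\end{enumerate}
\end{lem}

\noindent{\sc Proof:} {\em Growth.} Suppose that
$\psi(Y_{n-1}),\dots,\psi(Y_{n-M})\ge z$, where $0<z\le\delta b$. For $t$
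in cell $n$,
$$w(t)\ge A^{-1}\sum_{m=1}^Mf((m+1)\gamma)\,Y_{n-m}.$$
Superadditivity and~\eqref{eq:riemann} give $\psi(w(t))\ge z/(rb)$ for
small $x$. Let $\bar Y_n$ be the sum of $\Phi(w(t))$ over the cell. As
$t\ge b\ge t_0$, Lemma~\ref{lem:cut} and superadditivity give
$\psi(\bar Y_n)\ge r^2z$.

Fix $\theta\in(0,1)$ with $((1-\theta)r^2)^q-N^2\theta^q\ge r^q$. For
$0\le\xi\le N$ we have $e^{-\theta\xi/N}\le1-\theta(1-\theta)\xi/N$. By
successive conditioning,
$$\E\left(\exp\Big\{\frac\theta N\big((1-\theta)\bar Y_n(e)-Y_n(e)\big)\Big\}
\;\Big|\;\F_{nb}\right)\le1.$$
So, outside an event of conditional probability at most
$N^2e^{-\theta^2z/N}$, we have $(1-\theta)\bar Y_n(e)\le Y_n(e)+\theta z$
for all $e$. Taking $q$th powers, using $(u+v)^q\le u^q+v^q$ and summing
over $\partial V$, we get $\psi(Y_n)\ge rz$.

Applying this $M$ times, an epoch of level at least $z$ is followed by one
of level at least $rz$, except with probability $Ce^{-cz}$. Now iterate. If
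an epoch has level at least $z\in[1,\delta b]$, then the $k$th epoch after
it has level at least $\min(r^kz,\delta b)$ for all $k\le6J$, except with
conditional probability at most
\begin{equation}\label{eq:fail}
C\sum_{k\ge0}e^{-cr^kz}+6JCe^{-c\delta b}.
\end{equation}
The first term tends to zero as $z\to\infty$, and the second as $x\to0$.
Note that $\min(r^kz,\delta b)=\delta b$ for $k\ge J-1$. Taking
$z=\delta b$ proves the second half of part 1.

{\em Starting the growth.} By~\eqref{eq:invite}, $V$ is crossed at time $t$
with conditional probability at least $c\sum_{\partial V}w_e(t)$. If $V$ is
crossed at $k$ or more times in an epoch, then throughout the next epoch
$\sum_{\partial V}w_e(t)\ge kf(2M\gamma)/A$. The number of crossing times
in each cell of that epoch therefore conditionally dominates a binomial
variable with parameters $b$ and $c_1k/b$, for some $c_1>0$. So that epoch
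has level at least $z$ with conditional probability at least
\begin{equation}\label{eq:seed}
\P\big(\mathrm{Poisson}(c_1k)\ge z\big)^M-o(1),
\end{equation}
where $k$ and $z$ are fixed and $x\to0$.

Fix $z$ so that~\eqref{eq:fail} is at most $1/2$ for small $x$, and take
$k=1$. This proves part 2. It also shows that a crossing in the first third
of a period makes that same period good with conditional probability at
least $\rho$.

At a time $t<b$, the initial weights alone give a crossing probability of
at least $f(\gamma)/(2N(t+1))$. Hence the number of crossing times in the
first epoch tends to infinity in probability as $x\to0$. In~\eqref{eq:fail}
and~\eqref{eq:seed}, let $x\to0$, then $k\to\infty$, then $z\to\infty$.
This gives $\P(g_0=0)\to0$.

{\em The tail.} A good period contributes at least $cB$ to the total
reinforcement of $\partial V$. By hypothesis, $f(s)\ge cs^{-2}$ for
$s\ge\gamma$. So throughout period $n+1$,
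$$\sum_{e\in\partial V}w_e(t)\ge\frac{cB}{A}\sum_{m=1}^{n+1}g_{n+1-m}f(2mBx)
\ge\frac{c'}{Bx}\sum_{m=1}^{n+1}\frac{g_{n+1-m}}{m^2}.$$
The conditional probability of no crossing in its first third is thus at
most $\exp(-c''x^{-1}\sum_m g_{n+1-m}/m^2)$. Since
$1-e^{-u}\ge\frac12\min(1,u)$, part 3 follows. \Cox

\medskip
The next lemma shows that these estimates keep almost all periods good.

\begin{lem}\label{lem:run}
For each integer $K\ge2$ and each $p\in(0,1]$ there is a $C$ with the
following property. Let $(g_n)_{n\ge0}$ be a $\{0,1\}$-valued sequence
adapted to $(\G_n)$, and let $\ee\le1/(2C)$. Suppose that
$\P(g_{n+1}=0\mid\G_n)\le\ee$ on $\{g_n=1\}$, and that always
$$\P(g_{n+1}=1\mid\G_n)\ge
\min\Big\{p,\ 32\sum_{m=1}^{n+1}\frac{g_{n+1-m}}{m^2}\Big\}.$$
Then for every stopping time $\tau$, on $\{\tau<\infty,\ g_\tau=1\}$,
$$\P\Big(\liminf_{n\to\infty}\frac{g_1+\dots+g_n}{n}\ge\frac K{K+1}
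\;\Big|\;\G_\tau\Big)\ge1-C\ee.$$
\end{lem}

\noindent{\sc Proof:} Let $Z_n=\sum_{k\le n}((K+1)g_k-K)$, a walk with
steps $+1$ and $-K$. We prove by induction on $h$, for all $\tau$ at once,
that $Z$ falls below $Z_\tau$ before reaching $Z_\tau+h$ with conditional
probability at most $C\ee$. Letting $h\to\infty$ then shows that $Z$ stays
at or above $Z_\tau$ forever with conditional probability at least
$1-C\ee$, which gives the lemma.

The case $h=0$ is trivial. Assume the claim for heights up to $h$. For
$0\le j\le h$, let $\sigma$ be the first time $n\ge\tau$ with
$Z_n=Z_\tau+j$. When $\sigma$ is finite, $g_\sigma=1$. We bound the
probability $q_j$, given $\G_\sigma$, that $Z$ next falls below $Z_\tau$
before reaching the target $Z_\sigma+1$.

Put $\Delta_n=Z_\sigma-Z_n$. Let $\nu_k$ be the first $n>\sigma$ with
$\Delta_n\ge kK$, and put $\nu_k=\infty$ if the target is reached first.
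The event in question forces $\nu_1<\infty$. This requires
$g_{\sigma+1}=0$, and so has probability at most $\ee$. The event also
forces $\nu_{k+1}<\infty$ for every $k\ge1$ with $(k+1)K\le j+1$.

Take such a $k$, and suppose $n=\nu_k$ is finite. Then $\Delta_n<(k+1)K$,
so $\Delta_n\le j$. Put $\ell=2(k+1)$ and note that
$\ell\le j+1\le n-\tau$. The maximum of $Z$ on $[\tau,n]$ is $Z_\sigma$, so
$Z_n-Z_{n-\ell}\ge-\Delta_n>-(k+1)K$. It follows that
$$g_{n-\ell+1}+\dots+g_n\ge\frac{(k+1)K}{K+1}\ge\frac{k+1}2.$$
Hence $\sum_m g_{n+1-m}/m^2\ge1/(8(k+1))$, and $g_{n+1}=1$ with conditional
probability at least $\min\{p,4/(k+1)\}$. In that case the target lies at
height $\Delta_n\le h$ above $Z_{n+1}$. By the induction hypothesis, with
probability at least $1/2$ the walk does not fall below $Z_{n+1}$ before
reaching the target, and then $\nu_{k+1}=\infty$. Therefore
$$q_j\le\ee\prod_{k\ge1:\ (k+1)K\le j+1}
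\Big(1-\min\Big\{\frac p2,\frac2{k+1}\Big\}\Big)\le\frac{C'\ee}{(j+1)^2},$$
where $C'$ depends only on $K$ and $p$. Summing over $j\le h$ proves the
claim for $h+1$, with $C=2C'$. \Cox

\medskip
\noindent{\sc Proof of Theorem}~\ref{th:slow}:
Take $K=2^{N+1}$. Call $V$ {\em lasting} if the periods good for $V$ have
lower density at least $K/(K+1)$. For small $x$, Lemma~\ref{lem:growth}
shows that Lemma~\ref{lem:run} applies to every $V$, with $p=\rho/2$ and
$\ee=\ee(x)$.

Taking $\tau=0$, we see that all $V$ are lasting with probability at least
$1-2^N(1+C)\ee(x)$. The limit partition then has one block, which proves
the last assertion. This argument applies to every population size from $3$
to $N$. So for small $x$ a separate game of any of these sizes remains
undivided with positive probability. Part 2 of the theorem now follows from
part 2 of Lemma~\ref{lem:steer}.

For part 1, note that whenever $V$ is crossed at time $t$, the last two
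lemmas give $\P(V\mbox{ is lasting}\mid\F_{t+1})\ge\rho/2$. By L\'evy's
zero-one law, almost surely every set that is crossed infinitely often is
lasting. Let $H$ be a block of the limit partition. All nonempty proper
subsets of $H$ are crossed infinitely often. So the periods that are good
for all of them at once have lower density at least $1-2^N/(K+1)\ge1/2$. In
any such period after the last crossing of $H$, the edges used inside $H$
connect $H$.

Now fix any set $H$, a trio $S\subset H$ and an agent $i\in S$. Suppose the
edges used inside $H$ during a period $[T-B,T)$ connect $H$. By
Lemma~\ref{lem:steer}, $U(i,T+N^2)=S$ with conditional probability at least
a positive constant, which may depend on $x$. Since $B>N^2$ for small $x$,
the conditional Borel--Cantelli lemma applies along the periods. It shows
that, almost surely on the event that such periods have positive lower
density, $i$ chooses $S$ with positive lower frequency. \Cox

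\subsection{Memory that is not summable}

Let $\Pi(w)$ be the geometric mean of the edge weights and $|w|$ their sum.
For $w\in\D$ define
$$\kappa_i(w)=\frac{N-1}{2(N-2)E_i}\prod_{j\ne i}(d_i-w_{ij})^{2/(N-1)},
\qquad\kappa(w)=\prod_i\kappa_i(w)^{1/N}.$$
These functions are continuous on $\D$.

\begin{lem}\label{lem:global}
Let $N\ge4$ and $w\in\D$. Then $\kappa(w)\ge1$, with equality only if $w$
is constant. If all weights are positive, then
$$\Pi(\Phi(w))\ge\frac{3N}{|w|}\,\kappa(w)\,\Pi(w).$$
\end{lem}

\noindent{\sc Proof:} Let $e_2$ be the second elementary symmetric
polynomial. For nonnegative vectors $y,v$ we have Acz\'el's inequality
$$\Big(\sum y_j\Big)\Big(\sum v_j\Big)-\sum y_jv_j
\ge\|y\|_1\|v\|_1-\|y\|_2\|v\|_2\ge2\sqrt{e_2(y)e_2(v)}.$$
Fix $i$, and take $y_j=w_{ij}$ and $v_j=1/(d_i-w_{ij})$ for $j\ne i$. The
left side is $N-1$. By the arithmetic-geometric mean inequality,
$$(N-1)^2\ge4E_i\,e_2(v)\ge4E_i\binom{N-1}2\prod_{j\ne i}v_j^{2/(N-1)}.$$
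This says that $\kappa_i\ge1$. Equality requires all products $v_jv_k$ to
be equal. Since $N-1\ge3$, all weights at $i$ are then equal. If this holds
for every $i$, then $w$ is constant.

Now let $w>0$. By~\eqref{eq:Phi}, $\Phi_{ij}/w_{ij}=Q_{ij}+Q_{ji}$, where
$$Q_{ij}=\sum_{k\ne i,j}\Big(\frac{w_{ik}}{E_i}
+\frac{w_{ik}w_{jk}}{2w_{ij}E_k}\Big).$$
Fix $j$ and put $z_k=w_{jk}/E_k$ for $k\ne j$. Then
$E_iQ_{ij}=\sum_{k\ne i,j}w_{ik}(2z_i+z_k)/(2z_i)$, and by Cauchy--Schwarz,
$$u_{ij}:=\frac{(d_i-w_{ij})^2}{E_iQ_{ij}}
\le\sum_{k\ne i,j}w_{ik}\frac{2z_i}{2z_i+z_k}.$$
The inequality $\frac{2z}{2z+z'}+\frac{2z'}{2z'+z}\le\frac43$ is equivalent
to $(z-z')^2\ge0$. Pairing the terms $(i,k)$ and $(k,i)$ therefore gives
$\sum_{i\ne j}u_{ij}\le\frac43(|w|-d_j)$. Sum over $j$. The arithmetic mean
of $u_{ij}$ over ordered pairs, and hence its geometric mean, is at most
$$\frac{4(N-2)|w|}{3N(N-1)}.$$
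The geometric mean of $(d_i-w_{ij})^2/E_i$ over ordered pairs is
$2\kappa(N-2)/(N-1)$. So the geometric mean of $Q_{ij}$ is at least
$3N\kappa/(2|w|)$. Finally use $Q_{ij}+Q_{ji}\ge2\sqrt{Q_{ij}Q_{ji}}$. \Cox

\medskip
\noindent{\sc Proof of Theorem}~\ref{th:none}:
By~\eqref{eq:invite}, $i$ invites $j$ at time $t$ with conditional
probability at least $a_t/(2NA_t)$. When $A_t\to\infty$ the series
$\sum a_t/A_t$ diverges, by the Abel--Dini theorem. The conditional
Borel--Cantelli lemma gives the first assertion. It also gives, almost
surely,
\begin{equation}\label{eq:ratio}
\sum_{s=0}^{t-1}\big(\xi(e,s)-\Phi_e(w(s))\big)=o(\Gamma_e(t)),
\quad\mbox{where }\Gamma_e(t):=\sum_{s=0}^{t-1}\Phi_e(w(s))\to\infty.
\end{equation}

Suppose $f$ is regularly varying with index $-\alpha>-1$. Then $A_t$ is
regularly varying with index $1-\alpha$, by Karamata's theorem. Fix a
sample path satisfying~\eqref{eq:ratio} for all $e$. For
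$\theta\in(0,1/2)$ and $0\le s<t$, put
$\tilde a_{t,s}=a_{\max(t-1-s,\lceil\theta t\rceil)}$. This is
nondecreasing in $s$, and lies between $a_t$ and
$a_{\lceil\theta t\rceil}=O(a_t)$. Summation by parts gives
$$\sum_{s=0}^{t-1}\tilde a_{t,s}\big(\xi(e,s)-\Phi_e(w(s))\big)
=o(a_t\Gamma_e(t))=o\Big(\sum_{s=0}^{t-1}\tilde a_{t,s}\Phi_e(w(s))\Big).$$
Since $\tilde a_{t,s}\le a_{t-1-s}$, for all large $t$ we have
\begin{equation}\label{eq:average}
w(t)\ge\sum_{\theta t\le s<t}p_{t,s}\Phi(w(s)),\qquad
p_{t,s}=(1-\theta)\tilde a_{t,s}/A_t.
\end{equation}
The sum of these coefficients has lower limit at least
$(1-\theta)((1-\theta)^{1-\alpha}-\theta^{1-\alpha})$, which tends to one
as $\theta\to0$.

Fix $0<v<v'<6/(N-1)$. The compact set
$\{w\in\D:|w|=3N,\ \Pi(w)\le v'\}$ contains no constant vector, so $\kappa$
is bounded away from one on it. Also $|w(s)|\to3N$. Apply
Lemma~\ref{lem:global}, distinguishing the cases $\Pi(w(s))\le v'$ and
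$\Pi(w(s))>v'$. We find an $R_1>1$ such that
$$\Pi(\Phi(w(s)))\ge R_1\min\{\Pi(w(s)),v\}\quad\mbox{for all large }s.$$
Take $\theta$ small, and apply superadditivity of $\Pi$
to~\eqref{eq:average}. For some $R_2>1$ and all large $t$,
$$\Pi(w(t))\ge R_2\min\Big\{v,\ \min_{\theta t\le s<t}\Pi(w(s))\Big\}.$$
Every $\Pi(w(t))$ is positive, so by induction these numbers are bounded
away from zero. Their lower limit $\ell>0$ satisfies
$\ell\ge R_2\min(v,\ell)$, whence $\ell\ge v$. As $v$ was arbitrary,
$\ell\ge6/(N-1)$.

The arithmetic mean of the coordinates of $w(t)$ tends to $6/(N-1)$. Every
limit point of $w(t)$ thus has its geometric and arithmetic means both
equal to $6/(N-1)$, and must be the constant vector. \Cox

\begin{thebibliography}{MFLBB20}
\bibitem[Fre73]{Fre73} Freedman, D. (1973). Another note on the
Borel--Cantelli lemma and the strong law, with the Poisson approximation as
a by-product. {\em Ann. Probab.} {\bf 1}, 910--925.
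\end{thebibliography}

\end{document}
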